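# Benchmark replication by dominance maximization in large markets with normal residuals

Claude

*Autonomous unpublished manuscript*

**Abstract**

Portfolios that maximize the scaled second-order dominance measure have been observed to imitate the shape of the benchmark distribution. We ask when this happens, and whether the resemblance survives outside the scenario sample.

We consider yields composed of a fixed number of factors and normal residuals, a compact convex feasible set with bounded exposures, and at most a constant number of assets per scenario. As the sample grows, the sample distribution of an optimal yield approaches the Wasserstein projection of its true distribution onto the set of distributions dominating the shifted benchmark.

For normal yields, unrestricted portfolios and an atomless benchmark, we determine the limit when the ratio of assets to scenarios tends to a positive value below the arbitrage threshold. If the benchmark is an increasing Lipschitz function of a normal variable, there is a critical ratio above which it is replicated exactly in the limit, apart from an upper tail. Above this ratio the true yield dominates no shift of the benchmark.

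**Keywords.** stochastic dominance, portfolio optimization, sample average approximation, Wasserstein projection, Gaussian comparison.

## 1 Introduction

In this paper we examine an observation that Fábián [8, Section 2.3] reports from the computational study [10]. Two dominance measures are compared there. Maximizing the unscaled measure acts mainly on the extreme tail, while maximizing the scaled measure produces a distribution shaped like the benchmark. Yet the model asks only for dominance, and nothing in it rewards resemblance. When does resemblance occur, and is it a property of the portfolio or merely of the sample? We know of no earlier treatment of this question.

Our first result, Theorem 2, concerns factor models with normal residuals, bounded exposures, and $n=O(S)$ assets for $S$ scenarios. Asymptotically, the sample distribution of an optimal yield is the smallest modification of its true distribution that attains the optimal value. This holds simultaneously for all convex criteria consistent with second-order dominance, even those chosen after seeing the sample.

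Theorems 6 and 7 concern normal yields and unrestricted portfolios, with $n/S\to\alpha>0$ below the arbitrage threshold. In the limit, at least a fraction $\alpha$ of the quantiles of any atomless benchmark is replicated. Suppose further that the benchmark is distributed as $T(Z)$, with $Z$ standard normal and $T$ strictly increasing and Lipschitz. Then there is a critical ratio
$$\alpha_c\le 1-\mathrm E\,T'(Z)/\operatorname{Lip}(T)$$
above which all quantiles up to a certain level are replicated. Below it, the steepest part of $T$ is not. Replication above the critical ratio is an effect of overfitting.

Section 2 reviews the dominance measures and earlier work. Section 3 presents the projection theorem, and Section 4 treats the unrestricted normal market. The longer proofs are in the Appendix.

## 2 Dominance measures and projections

### 2.1 The scaled and the unscaled measure

We identify a distribution of finite variance with its quantile function. These functions form the cone $\mathcal Q$ of nondecreasing elements of $L^2(0,1)$. The $L^2$ distance $\|q-q'\|$ is the quadratic Wasserstein distance. Euclidean norms are denoted by $|\cdot|$. Second-order dominance, $q\succeq q'$, means that $\int_0^\beta q\ge\int_0^\beta q'$ for $0<\beta\le1$.

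For a portfolio $x$, let $q_x$ be the true quantile function of its yield. Let $\widehat q_x$ be the quantile function over a sample of $S$ equally weighted scenarios. The benchmark has $S$ equally probable outcomes and quantile function $b_S$. The scaled measure of Fábián, Mitra, Roman and Zverovich [9] is
$$\Theta(x)=\max\{\vartheta\mid \widehat q_x\succeq b_S+\vartheta\}=\min_{1\le s\le S}\frac Ss\int_0^{s/S}(\widehat q_x-b_S).\tag{1}$$
The unscaled measure of Roman, Darby-Dowman and Mitra [14] is
$$\Theta^0(x)=\min_{1\le s\le S}\int_0^{s/S}(\widehat q_x-b_S).\tag{2}$$
Both are concave in $x$.

For $q\in\mathcal Q$, let $q^{[r]}$ be obtained by averaging $q$ over each of $r$ equal subintervals. Its integral interpolates the convex function $\beta\mapsto\int_0^\beta q$. Hence $q^{[r]}\succeq q$, and averaging preserves the relation $\succeq$. Moreover $q^{[r]}\to q$ uniformly on compact subsets of $\mathcal Q$.

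### 2.2 Projection onto a dominance set

Let $\mathcal N$ be the cone of nonnegative nonincreasing functions in $L^2(0,1)$, and let $\Pi$ be the projection onto $\mathcal N$. As for any closed convex cone, $\Pi$ is nonexpansive, the gradient of $\|\Pi f\|^2$ is $2\Pi f$, and
$$\|\Pi f\|=\max\{\langle \ell,f\rangle\mid \ell\in\mathcal N,\ \|\ell\|\le1\}.$$
Thus $\|\Pi f\|$ is sublinear and monotone in $f$, and is at least $\langle f,1\rangle$.

The next proposition collects facts about isotonic regression [2]. Versions for the convex order are due to Alfonsi, Corbetta and Jourdain [1] and to Gozlan and Juillet [12].

**Proposition 1** *Let $q,b\in\mathcal Q$, $\lambda=\Pi(b-q)$ and $p=q+\lambda$.*

*(i) $p$ is the projection of $q$ onto $\{p'\in\mathcal Q\mid p'\succeq b\}$.*

*(ii) There is a relatively closed set $\Gamma\subset(0,1)$ such that $p=b$ almost everywhere on $\Gamma$, and $\lambda$ is locally constant outside $\Gamma$.*

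*(iii) If $b-q$ is nonincreasing, then $p=\max\{q,b\}$.*

*(iv) $\Pi(b-q-c)=[\lambda-c]_+$ for every constant $c\ge0$.*

**Proof.** Put $E(\beta)=\int_0^\beta(p-b)$. The projection $\lambda$ is characterized by the conditions $\lambda\in\mathcal N$, $E\ge0$ and $\langle\lambda,p-b\rangle=0$. Let $\beta_t$ be the measure of $\{\lambda>t\}$. Since $\langle\lambda,p-b\rangle=\int_0^\infty E(\beta_t)\,dt$, we have $E(\beta_t)=0$ for almost every $t>0$. Hence $\lambda$ is locally constant where $E>0$. On $\Gamma=\{E=0\}$ we have $p-b=E'=0$ almost everywhere. This proves (ii).

The continuous function $\int_0^\beta p$ has a local supporting line at every point. On $\Gamma$ we can take a supporting line of $\int_0^\beta b$. Outside $\Gamma$ the function is locally $\int_0^\beta q$ plus an affine function. It is therefore convex, so $p\in\mathcal Q$. For $p'\succeq b$ we have $\langle p-q,p'-p\rangle=\langle\lambda,p'-b\rangle\ge0$, which proves (i).

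In case (iii), $[b-q]_+$ lies in $\mathcal N$ and is the nearest nonnegative function to $b-q$.

For (iv), the residual of $[\lambda-c]_+$ is $p-b+[c-\lambda]_+$. Its integrals over the intervals $(0,\beta)$ are nonnegative, and its inner product with $[\lambda-c]_+$ is $\int_c^\infty E(\beta_t)\,dt=0$. □

### 2.3 Earlier work

Dominance constraints were introduced into stochastic programming by Dentcheva and Ruszczyński [5]. Up to sign, (1) is an adjusted expected shortfall in the sense of Burzoni, Munari and Wang [3]. In a complete market, a rearrangement of the benchmark can simply be bought, as in Dybvig [6]. The markets of Section 4 are far from complete: there are more than twice as many scenarios as assets.

Ciliberti, Kondor and Mézard [4] studied the minimization of conditional value-at-risk with $n$ proportional to $S$, using the replica method. In regression, the effect of proportional dimension is described by proximal maps of a fixed loss function; see [7], [15].

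Our tool is Gordon's inequality [11], used in the manner of [16]. Part (a) of Proposition 9 below extends a Wasserstein bound of Montanari and Zhou [13], and is close to the localized bounds of [18]. We combine it with a converse in the dominance order. This gives the uniformity over criteria in Theorem 2. Uniformity matters here because the benchmark is usually sampled together with the assets, and (1) is not uniformly continuous in the Wasserstein distance as $S$ grows.

## 3 The sample distribution of an optimal yield

Let the vector of the $n$ asset yields be
$$\boldsymbol R=\mu+BF+\Sigma^{1/2}\boldsymbol Z .$$
Here $F\in\mathbb R^k$ is a vector of factors with finite second moments, and $\boldsymbol Z$ is an independent standard normal vector. The portfolio $x$ yields $\boldsymbol R^Tx$, and the scenarios are independent copies of $\boldsymbol R$.

We let $S\to\infty$, keeping $k$ and the law of $F$ fixed. The objects $n,\mu,B,\Sigma$ and the nonempty compact convex feasible set $X$ are deterministic but may vary with $S$. We assume that, for a constant $M$,
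$$n\le MS\qquad\text{and}\qquad|\gamma(x)|\le M\quad(x\in X),\tag{3}$$
where $\gamma(x)=(\mu^Tx,\ B^Tx,\ |\Sigma^{1/2}x|)$ is the vector of exposures. The abbreviation w.h.p. means "with probability tending to 1".

An *acceptance set* is a closed convex set $\mathcal K\subset\mathcal Q$ that contains every element of $\mathcal Q$ dominating one of its elements. We call $x\in X$ *extremal* for $\mathcal K$ if $\widehat q_x\in\mathcal K$, but $\widehat q_{x'}-\eta\notin\mathcal K$ for all $x'\in X$ and $\eta>0$.

A maximizer of (1) is extremal for $\{q\mid q\succeq b_S+\max\Theta\}$. A maximizer of (2) is extremal for the corresponding level set. The same holds for minimizers of conditional value-at-risk, and for maximizers of the mean under a dominance constraint.

**Theorem 2** *Assume (3), and let $\epsilon>0$. Then w.h.p. the following holds for all acceptance sets $\mathcal K$ simultaneously. If $x$ is extremal for $\mathcal K$, and $p$ is the projection of $q_x$ onto $\mathcal K$, then $\|\widehat q_x-p\|\le\epsilon$.*

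The proof is in Appendix A. A portfolio that is efficient in the sample with respect to $\succeq$ is extremal for $\{q\mid q\succeq\widehat q_x\}$. Proposition 1(i) therefore gives

**Corollary 3** *Under (3), w.h.p. every efficient portfolio $x$ satisfies $\operatorname{dist}(\widehat q_x-q_x,\mathcal N)\le\epsilon$.*

Up to a vanishing error, then, the sample overstates every quantile of an efficient portfolio, and overstates lower quantiles at least as much as higher ones. For the scaled measure, the overstatement can be computed.

**Corollary 4** *Assume (3), and let $\|b_S-b\|\to0$ in probability, where $b_S$ may depend on the sample. Then w.h.p. every maximizer $x$ of $\Theta$ satisfies*
$$\big\|\widehat q_x-q_x-\Pi\big(b+\Theta(x)-q_x\big)\big\|\le\epsilon .$$
*If $b-q_x$ is nonincreasing, this says that $\widehat q_x$ is within $\epsilon$ of $\max\{q_x,\ b+\Theta(x)\}$.*

This follows from Theorem 2 and Proposition 1, since $\Pi$ is nonexpansive.

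By Proposition 1(ii), the approximating function consists of pieces of the shifted benchmark, joined by translated pieces of the true quantile function. The benchmark can be copied on an interval only if $b-q_x$ is nonincreasing there, that is, only where the benchmark is less dispersed than the true yield.

## 4 Unrestricted portfolios in a normal market

We now drop the factors, take $\Sigma$ positive definite, and let $X=\mathbb R^n$. Yields are understood in excess of a riskless asset. Assume that the maximal Sharpe ratio $\rho=|\Sigma^{-1/2}\mu|$ is constant, and that $n/S\to\alpha$. Assume also that $\|b_S-b\|\to0$ in probability, with $b\in\mathcal Q$ strictly increasing.

### 4.1 The limit distribution

Let $\Phi$ be the standard normal distribution function, $z=\Phi^{-1}$, and $Z$ a standard normal variable. Write $\Sigma^{-1/2}\mu=\rho e$ with $|e|=1$, and put
$$a(x)=e^T\Sigma^{1/2}x,\qquad\sigma(x)=|\Sigma^{1/2}x| .$$
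Then $q_x=\rho\, a(x)+\sigma(x)z$. Define the *arbitrage threshold*
$$\alpha_0=\min_{|a|<1}\frac{\mathrm E\big([Z-\rho a]_+^2\big)}{1-a^2}.$$
For $\alpha>\alpha_0$ the measure $\Theta$ is unbounded w.h.p.; see Appendix B.2. For $\rho=0$ we have $\alpha_0=1/2$, in agreement with Wendel [17].

The limit is governed by a convex problem in three variables:
$$\max\ \vartheta\quad\text{such that}\quad\sqrt{\|\Pi(b+\vartheta-\rho a-\sigma z)\|^2/\alpha+a^2}\ \le\ \sigma .\tag{4}$$

**Proposition 5** *For $0<\alpha<\alpha_0$, problem (4) has a unique solution $(a^*,\sigma^*,\vartheta^*)$. We have $\sigma^*>0$, and the function $\lambda^*=\Pi(b+\vartheta^*-\rho a^*-\sigma^*z)$ is nonzero and satisfies*
$$-\langle\lambda^*,z\rangle=\alpha\sigma^*,\qquad\rho\langle\lambda^*,1\rangle=\alpha a^*,\qquad\|\lambda^*\|^2=\alpha(\sigma^{*2}-a^{*2}).\tag{5}$$
*As a function of $\alpha$, the value $\sigma^*$ is continuous, strictly increasing, and tends to infinity as $\alpha\uparrow\alpha_0$.*

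Put $q^*=\rho a^*+\sigma^*z$ and $p^*=q^*+\lambda^*$. Combining the equations (5) gives
$$\langle\lambda^*,p^*\rangle=0.\tag{6}$$

**Theorem 6** *Under the assumptions of this section, let $0<\alpha<\alpha_0$. Then w.h.p. $\Theta$ attains its maximum. In probability, uniformly over the maximizers $x$,*
$$\Theta(x)\to\vartheta^*,\qquad q_x\to q^*,\qquad\widehat q_x\to p^* .$$
*Moreover, $p^*=b+\vartheta^*$ on a set of measure at least $\alpha$.*

Both statements are proved in Appendix B.

### 4.2 The critical ratio

**Theorem 7** *Under the assumptions of this section, let $b=T\circ z$, where $T$ has least Lipschitz constant $L<\infty$. There is a number $\alpha_c\in[0,\alpha_0)$ with*
$$\mathrm E\big[(1-T'(Z)/L)\,\mathbf 1_{Z<-\rho}\big]\ \le\ \alpha_c\ \le\ 1-\mathrm E\,T'(Z)/L\tag{7}$$
*and the following properties.*

*(i) If $\alpha_c<\alpha<\alpha_0$, there is a level $\beta\in(\Phi(-\rho),1)$ such that $p^*=b+\vartheta^*$ on $(0,\beta]$ and $p^*=q^*>b+\vartheta^*$ on $(\beta,1)$.*

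*(ii) In the same range of $\alpha$, w.h.p. no maximizer $x$ of $\Theta$ satisfies $q_x\succeq b+c$ for any real $c$.*

*(iii) If $0<\alpha<\alpha_c$, then $p^*\circ\Phi$ does not coincide with $T$ plus a constant on any interval on which $T$ has least Lipschitz constant $L$.*

**Proof.** Let $\alpha_c=\inf\{\alpha\in(0,\alpha_0)\mid\sigma^*>L\}$. By Proposition 5 we have $\alpha_c<\alpha_0$, with $\sigma^*>L$ above $\alpha_c$ and $\sigma^*<L$ below it.

The function $p^*$ is nondecreasing and $\lambda^*$ is nonincreasing. Hence $\Lambda=\lambda^*\circ\Phi$ and $p^*\circ\Phi$ are both $\sigma^*$-Lipschitz. This proves (iii).

If $\sigma^*>L$, then $b+\vartheta^*-q^*$ decreases strictly from $+\infty$ to $-\infty$. Let $\beta$ be its zero. Proposition 1(iii) gives the form of $p^*$ stated in (i). The function $\lambda^*$ is positive exactly on $(0,\beta)$, where $p^*$ is strictly increasing. So (6) gives $0<p^*(\beta)=\rho a^*+\sigma^*z(\beta)$. As $a^*\le\sigma^*$, we obtain $z(\beta)>-\rho$.

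In this case Theorem 6 also gives $\sigma(x)>L$ w.h.p. for every maximizer. Then $q_x-b\to-\infty$ at $0$, which proves (ii).

It remains to prove (7). Gaussian integration by parts turns the first equation of (5) into $\alpha\sigma^*=-\mathrm E\Lambda'(Z)$. Let $\Gamma$ be the set of Proposition 1(ii) for $q^*$ and $b+\vartheta^*$. We have $\Lambda'=0$ outside $z(\Gamma)$, and $\Lambda'=T'-\sigma^*$ almost everywhere on it. Thus
$$\alpha=\mathrm E\big[(1-T'(Z)/\sigma^*)\,\mathbf 1_{\Phi(Z)\in\Gamma}\big].\tag{8}$$
For $\alpha<\alpha_c$, the right-hand side is at most the upper bound in (7). For $\alpha>\alpha_c$ we have $\Gamma\supset(0,\Phi(-\rho))$, so it is at least the lower bound. □

**Example: a normal benchmark.** Let $b=\sigma_0z$. By (7), $\alpha_c=0$. With $z_0=z(\beta)$, the equations (5) reduce to
$$\sigma^*=\frac{\sigma_0}{1-\alpha/\beta},\qquad\beta^2=\alpha\,\mathrm E\big([z_0-Z]_+^2\big)+\rho^2\big(\mathrm E[z_0-Z]_+\big)^2 .$$
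Take $\rho=0$, so that no portfolio has a positive expected yield. For $\alpha=0.1$, numerical solution gives $\beta\approx0.999$ and $\vartheta^*\approx0.33\,\sigma_0$. The sample thus shows an almost perfect copy of the benchmark, improved by a third of a standard deviation. The true yield has mean zero and standard deviation about $1.11\,\sigma_0$.

**Example: a uniform benchmark.** Let $T=\Phi$ and $\rho=0$. The upper bound in (7) is $1-1/\sqrt2$, and the lower bound is half of it. Numerically, $\alpha_c\approx0.23$. Since $T'$ is largest at $0$, the transition is sharp: the lower half of the benchmark is replicated for $\alpha_c<\alpha<1/2$, and is not for $0<\alpha<\alpha_c$. This happens although every portfolio has a normal true yield.

### 4.3 The unscaled measure

In the same market, the unscaled measure cuts off the lower tail.

**Proposition 8** *Under the assumptions of Theorem 6, let $\vartheta^*>0$. There is a real constant $\tau>b(0+)$ such that w.h.p. every maximizer of $\Theta^0$ yields at least $\tau$ in every scenario.*

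The proof is in Appendix B.3. If $b$ is unbounded below, no limit of these sample distributions can agree with a shift of $b$ on a lower tail.

## 5 Conclusion and discussion

With normal residuals, the sample distribution produced by dominance maximization is asymptotically a projection of the true distribution. For the scaled measure, this projection contains pieces of the benchmark. In the unrestricted normal market with a Lipschitz benchmark, the pieces cover everything but an upper tail once the number of assets per scenario exceeds a critical value. A close fit to the benchmark is therefore no evidence of dominance out of sample.

The results are asymptotic, and convergence in $L^2$ does not describe the few most extreme scenarios. The proofs use normality of the residuals. We do not claim that overfitting explains the particular experiments of [10]. When $n=o(S)$ and (3) holds, Proposition 9(a) shows that sample and true distributions agree asymptotically, so any resemblance is then genuine.

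# Appendix

## A Attainable sample distributions

### A.1 Gordon's inequality

Let $G$ be a matrix and $g,h$ vectors of matching sizes, all with independent standard normal entries. Let $I,J$ be compact metric spaces, and let $u(i)$, $v(j)$ and $\psi(i,j)$ be continuous. Then
$$\mathrm P\Big(\min_I\max_J\,\{v^TGu+\psi\}\le0\Big)\le2\,\mathrm P\Big(\min_I\max_J\,\{|u|\,g^Tv+|v|\,h^Tu+\psi\}\le0\Big).\tag{9}$$
This is Gordon's comparison theorem [11] in the form given in [16]. It is usually stated with $u$ and $v$ as identity maps. Its proof uses only that the covariance difference $(|u||u'|-u^Tu')(|v||v'|-v^Tv')$ is nonnegative and vanishes for $i=i'$. Hence the maps need not be injective.

### A.2 A bound and its converse

Put $\xi(x)=\Sigma^{1/2}x$. For a nonempty compact set $Y\subset X$, let
$$w(Y)=S^{-1/2}\,\mathrm E\max_{x\in Y}h^T\xi(x).$$
By (3), $0\le w(Y)\le W:=M^{3/2}$.

**Proposition 9** *Assume (3), and fix $q,t\in\mathcal Q$ and $\delta>0$. Let $Y\subset X$ be a deterministic nonempty compact set, possibly depending on $S$, on which $\|q_x-q\|\le\delta$. Then w.h.p.:*

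*(a) $\|\widehat q_x-q\|<w(Y)+2\delta$ for all $x\in Y$;*

*(b) if $\|t-q\|\le w(Y)-2\delta$, then $\widehat q_x\succeq t$ for some $x\in X$.*

**Proof.** Write $w=w(Y)$. For $y\in\mathbb R^S$, let $y^\uparrow$ be the quantile function of its components. We have $|y-y'|\ge\sqrt S\,\|y^\uparrow-y'^\uparrow\|$, with equality if the two vectors are similarly ordered.

The vector of sample yields is $y(x)=m(x)+G\xi(x)$, where $m(x)$ has components $(\mu+BF_s)^Tx$. Define the auxiliary vector
$$\widetilde y(x)=m(x)+|\xi(x)|\,g .$$
Its components are $\gamma(x)^TV_s$, with independent copies $V_s=(1,F_s,g_s)$ of $V=(1,F,Z)$. The true yield is distributed as $\gamma(x)^TV$.

The empirical law of the $V_s$ converges to the law of $V$ in the quadratic Wasserstein distance. Since $\gamma$ is bounded, $\sup_X\|\widetilde y(x)^\uparrow-q_x\|\to0$ in probability. Further, $\max_Yh^T\xi$ is $M$-Lipschitz in $h$, so its variance is at most $M^2$. Consequently, w.h.p. and for both signs,
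$$\sup_{x\in Y}\|\widetilde y(x)^\uparrow-q\|\le\tfrac54\delta,\qquad\Big|S^{-1/2}\max_Y(\pm h^T\xi)-w\Big|\le\tfrac14\delta .\tag{10}$$
Below we apply (9) conditionally on the factors, and then take expectations.

*(a)* Let $A_N=\{y\mid\|y^\uparrow-q\|\ge w+2\delta,\ |y|\le N\}$. Some $x\in Y$ has $y(x)\in A_N$ exactly when
$$\min_{x\in Y,\,y\in A_N}\ \max_{|v|=1}\ v^T(y(x)-y)\le0 .$$
The corresponding quantity on the right of (9) is
$$\min_{x\in Y,\,y\in A_N}\big\{|\widetilde y(x)-y|+h^T\xi(x)\big\}.$$
Under (10) it is at least $\sqrt S\,\delta/2$, whatever $N$ is. Letting $N\to\infty$ for each $S$ proves (a).

*(b)* Assume $\|t-q\|\le w-2\delta$. Let $\theta\in\mathbb R^S$ list the values of $t^{[S]}$. Let $K$ be the sum of $\mathbb R^S_+$ and the convex hull of the permutations $\theta_\pi$ of $\theta$. The sum of the $s$ smallest components of a vector is concave, monotone and symmetric. Hence every $y\in K$ satisfies $y^\uparrow\succeq t^{[S]}\succeq t$.

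Suppose the compact convex set $y(X)$ misses $K$. A separating vector must be nonnegative. As $Y\subset X$, it follows that
$$\min_{v\ge0,\,|v|=1}\ \max_{x\in Y}\ \big\{v^Ty(x)-\min_\pi v^T\theta_\pi\big\}\le0 .$$
Apply (9) to $G^T$. The quantity on its right is
$$\min_{v\ge0,\,|v|=1}\ \max_{x\in Y}\ \big\{h^T\xi(x)+v^T\widetilde y(x)-\min_\pi v^T\theta_\pi\big\}.$$
Choose $x\in Y$ maximizing $h^T\xi$, and order $\theta_\pi$ like $\widetilde y(x)$. Under (10), the quantity is at least
$$h^T\xi(x)-|\widetilde y(x)-\theta_\pi|\ \ge\ \sqrt S\,\big(\tfrac12\delta-\|t^{[S]}-t\|\big).$$
This is positive for large $S$, so w.h.p. $y(X)$ meets $K$. □

### A.3 Proof of Theorem 2

Fix $\delta>0$. The quantile functions of $\gamma^TV$ with $|\gamma|\le M$ form a compact set $\mathcal Q_0$ that does not depend on $S$. Choose a finite $\delta$-net $\{q^i\}$ of $\mathcal Q_0$, and choose $r$ such that $\|q-q^{[r]}\|\le\delta$ on $\mathcal Q_0$. Let $Y_i=\{x\in X\mid\|q_x-q^i\|\le\delta\}$, and put $w_i=w(Y_i)$ when $Y_i$ is nonempty.

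Let $\mathcal T$ consist of the nondecreasing step functions that have $r$ equal steps, take values in $\delta\mathbb Z$, and lie within distance $W$ of $\mathcal Q_0$. This set is finite and does not depend on $S$. Hence w.h.p. the conclusions of Proposition 9 hold for all nonempty $Y_i$ and all $t\in\mathcal T$. We work on this event, which does not involve $\mathcal K$.

Let $x\in Y_i$ be extremal for $\mathcal K$. Let $p$ be the projection of $q_x$ onto $\mathcal K$, and put $d=\|p-q_x\|$. By (a),
$$d\le\|\widehat q_x-q_x\|\le w_i+3\delta .\tag{11}$$

The function $p$ is also the projection of $q_x$ onto the smaller set $\{p'\in\mathcal Q\mid p'\succeq p\}$. By Proposition 1, $p-q_x\in\mathcal N$. So the increments of $p$ lie between zero and those of $q_x$. Comparing variances on each of the $r$ subintervals gives
$$\|p-p^{[r]}\|\le\|q_x-q_x^{[r]}\|\le\delta .$$
Round the values of $p^{[r]}$ up to multiples of $\delta$, add $\delta$, and call the result $t$. Then $t-\delta\succeq p$ and $\|t-q^i\|\le d+4\delta$.

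If $d\le w_i-6\delta$, then $t\in\mathcal T$, and (b) provides $x'\in X$ with $\widehat q_{x'}-\delta\succeq p$. This contradicts extremality, so $d>w_i-6\delta$.

Since $\widehat q_x$ belongs to the convex set $\mathcal K$, the projection inequality and (11) give
$$\|\widehat q_x-p\|^2\le\|\widehat q_x-q_x\|^2-d^2\le18\,\delta\,(W+3\delta).$$
It remains to take $\delta$ small. □

## B The normal market

### B.1 Proof of Proposition 5

For a point $(a,\sigma,\vartheta)$, write $f=b+\vartheta-\rho a-\sigma z$, $\lambda=\Pi f$ and $p=\rho a+\sigma z+\lambda$. Put $\bar b=\langle b,1\rangle$. The first three steps are valid for every $\alpha>0$.

*A strictly feasible point.* Choose $r$ with $\|z-z^{[r]}\|<\sqrt\alpha$. We have $\int_0^\beta(b-\bar b)<0$ for $0<\beta<1$. Comparison at the points $j/r$ therefore gives $\sigma z^{[r]}\succeq b-\bar b$ for small $\sigma>0$. By Proposition 1(i), $(0,\sigma,-\bar b)$ is strictly feasible, so the optimal value exceeds $-\bar b$. A feasible point with $\sigma=0$ has $\vartheta\le-\bar b$. Hence $\sigma>0$ at any optimum.

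*Optimality conditions.* At an optimum the constraint is active, and it is differentiable because $\sigma>0$. The gradient of its left side minus its right side is
$$\frac1{\alpha\sigma}\big(\alpha a-\rho\langle\lambda,1\rangle,\ \ -\langle\lambda,z\rangle-\alpha\sigma,\ \ \langle\lambda,1\rangle\big).$$
By Slater's condition, this is a positive multiple of $(0,0,1)$. We obtain (5), (6) and $\lambda\ne0$.

Since $p$ is nondecreasing and $\lambda$ is nonincreasing, $\Lambda=\lambda\circ\Phi$ is $\sigma$-Lipschitz. Integration by parts gives $-\mathrm E\Lambda'(Z)=\alpha\sigma$. Together with Proposition 1(ii), this shows:
$$\{\Lambda'\circ z\ne0\}\text{ has measure at least }\alpha,\text{ and }p=b+\vartheta\text{ a.e. on it.}\tag{12}$$

*Uniqueness.* Consider two optima, indexed by $i=1,2$, and their midpoint, written without index. All three satisfy (5). Using $\langle\lambda,f\rangle=\|\lambda\|^2$, $\langle\lambda,f_i\rangle\le\langle\lambda,\lambda_i\rangle$ and the Cauchy–Schwarz inequality,
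$$\sigma^2=\frac{\langle\lambda,f\rangle}\alpha+a^2\le\frac12\sum_i\Big(\frac{\langle\lambda,\lambda_i\rangle}\alpha+aa_i\Big)\le\frac12\sum_i\sigma\sigma_i=\sigma^2 .$$
Equality forces $(\lambda_1,a_1)/\sigma_1=(\lambda_2,a_2)/\sigma_2$, and so $p_1/\sigma_1=p_2/\sigma_2$. By (12), $p_1=p_2=b+\vartheta$ on a set of positive measure. As $b$ is strictly increasing, $\sigma_1=\sigma_2$, and then $a_1=a_2$.

*Existence for $\alpha<\alpha_0$.* Consider the feasible points with $\vartheta\ge-\bar b$. Suppose $\sigma\to\infty$ along a sequence of them. Lower $\vartheta$ to $-\bar b$, divide the constraint by $\sigma$, and pass to a limit $a'\in[-1,1]$ of $a/\sigma$. We get
$$\mathrm E\big([Z-\rho a']_+^2\big)\le\alpha(1-a'^2),$$
contradicting $\alpha<\alpha_0$. Thus $\sigma$ and $a$ are bounded. So is $\vartheta$, because $\|\Pi f\|\ge\langle f,1\rangle$. These points form a nonempty compact set, and an optimum exists.

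*Continuity and divergence.* The feasible sets grow with $\alpha$, and their strictly feasible points are dense in them. Hence, if $\alpha_j\to\alpha>0$, every limit of the corresponding optima is optimal for $\alpha$. With compactness and uniqueness, this proves continuity on $(0,\alpha_0)$.

If $\sigma^*$ stayed bounded along a sequence $\alpha_j\uparrow\alpha_0$, there would likewise be an optimum for $\alpha_0$. Let $a_0$ attain the minimum defining $\alpha_0$. By sublinearity, adding any positive multiple of $(a_0,1,0)$ preserves feasibility. This contradicts uniqueness.

*Monotonicity.* It now suffices to show that $\alpha\mapsto\sigma^*$ is injective. Suppose the optima for $\alpha_1\ne\alpha_2$ have the same $\sigma$. Then $f_2-f_1$ is a constant $c$, and we may assume $c\ge0$. The first equation of (5) excludes $c=0$.

By Proposition 1(iv), $\lambda_1=[\lambda_2-c]_+$. So $\lambda_1/\lambda_2$ is nonincreasing on $\{\lambda_2>0\}$. Chebyshev's association inequality gives
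$$\frac{\langle\lambda_1,q\rangle}{\langle\lambda_1,1\rangle}\le\frac{\langle\lambda_2,q\rangle}{\langle\lambda_2,1\rangle}\qquad(q\in\mathcal Q).$$
Taking $q=z$ and using (5), we get $a_1\le a_2$. Hence $p_2>p_1$ on $\{\lambda_2>0\}$. Taking $q=p_1$ and using (6), we get
$$0\le\langle\lambda_2,p_1\rangle<\langle\lambda_2,p_2\rangle=0,$$
a contradiction. □

### B.2 Proof of Theorem 6

We first maximize over $X'=\{x\mid\sigma(x)\le\sigma^*+1\}$, which satisfies (3). Let $C$ be a nonempty compact subset of the triangle $|a|\le\sigma\le\sigma^*+1$. Splitting $h$ along $e$ and its orthogonal complement gives
$$w\big(\{x\mid(a(x),\sigma(x))\in C\}\big)\ \to\ \max_C\sqrt{\alpha(\sigma^2-a^2)} .\tag{13}$$

*Approximate feasibility.* Cover the triangle by finitely many small sets $C$, and apply Proposition 9(a). For each $\epsilon>0$, w.h.p. all $x\in X'$ satisfy
$$\|\widehat q_x-q_x\|\le\sqrt{\alpha(\sigma(x)^2-a(x)^2)}+\epsilon/2 .$$
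We have $\widehat q_x\succeq b_S+\Theta(x)$. By Proposition 1(i) and the convergence of $b_S$, w.h.p.
$$\|\Pi(b+\Theta(x)-q_x)\|\le\sqrt{\alpha(\sigma(x)^2-a(x)^2)}+\epsilon\qquad(x\in X').\tag{14}$$

*Attainment.* Fix $\vartheta<\vartheta^*$, and let $p=q^*+\Pi(b+\vartheta-q^*)$. By Proposition 1(iv), $\|p-q^*\|<\|\lambda^*\|$. For large $r$ the same inequality holds for $t=p^{[r]}$, and $t\succeq b^{[r]}+\vartheta$.

Take $C=\{(a^*,\sigma^*)\}$. By (5), the limit in (13) is $\|\lambda^*\|$. Proposition 9(b), with $\delta$ small, shows that w.h.p. some $x\in X'$ satisfies
$$\widehat q_x\succeq b^{[r]}+\vartheta .\tag{15}$$
Now $b_S^{[r]}\to b^{[r]}$ uniformly, in probability, and $b_S^{[r]}\succeq b_S$. As $\vartheta<\vartheta^*$ was arbitrary, $\max_{X'}\Theta\ge\vartheta^*-\epsilon$ w.h.p.

*Convergence.* For any maximizer over $X'$, the triple $(a(x),\sigma(x),\Theta(x))$ therefore lies w.h.p. in the compact set given by the triangle, the inequality (14), and $\vartheta\ge\vartheta^*-\epsilon$. As $\epsilon\downarrow0$, these sets decrease to the single point $(a^*,\sigma^*,\vartheta^*)$. So the triples converge to this point.

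In particular, w.h.p. all maximizers over $X'$ are interior. By concavity they are exactly the maximizers over $\mathbb R^n$. Corollary 4 now gives $\widehat q_x\to p^*$, and (12) gives the last assertion. □

Finally, let $\alpha>\alpha_0$, and take $q=\rho a_0+z$ and $t=\max\{q,\eta\}$. For small $\eta>0$ we have $\|t-q\|^2<\alpha(1-a_0^2)$. By Proposition 9(b) and the computation (13), w.h.p. some portfolio yields at least $\eta$ in every scenario. Its multiples make $\Theta$ unbounded.

### B.3 Proof of Proposition 8

Take $0<\vartheta<\vartheta^*$ and a portfolio $x$ satisfying (15). Let $\tau$ be the first value of $b^{[r]}+\vartheta$, so that $\tau>b(0+)$. Let $y_1\le\dots\le y_S$ be the sample yields of $x$, and let $b_{(1)}\le\dots\le b_{(S)}$ be the benchmark outcomes. By (15), $y_1\ge\tau$. We claim that w.h.p.
$$\sum_{i\le s}(y_i-b_{(i)})\ge\tau-b_{(1)}\qquad(s=1,\dots,S).$$

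Choose $\beta_0>0$ with $b(2\beta_0)<\tau$. Since $b_S\to b$, w.h.p. $b_{(i)}\le\tau$ for all $i\le\beta_0S$. This settles the case $s\le\beta_0S$.

For larger $s$, the sum is w.h.p. at least $\beta_0S\vartheta/2$, because $\widehat q_x\succeq b_S+\vartheta/2$. On the other hand, $|b_{(1)}|\le\sqrt S\,\|b_S\|$. The claim follows.

Thus $S\max\Theta^0\ge\tau-b_{(1)}$. The term $s=1$ of (2) shows that the worst sample yield of any maximizer is at least $\tau$. □
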